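\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Exam}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem*{Def*}{Definition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\Dy}{\mathrm{Dy}}
\newcommand{\GUE}{\mathrm{GUE}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
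\DeclareMathOperator{\ran}{ran}
\newcommand{\step}[1]{\par\vspace{2mm}\noindent\underline{\bf #1}}

\title{Outliers of a polynomial on Haar unitary and growing rank matrices: from a lattice to the sine process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine local statistics of the outliers of self-adjoint polynomials on independent $N\times N$ Haar unitaries and diagonal matrices of small rank. The diagonal entries sample smooth functions at $r$ equidistant points, where $r\to\infty$ and $r\le N^{1-\delta}$. The energy lies outside the bulk and is crossed by a single branch of outliers, once, transversally and away from its endpoints. If the fluctuations at fixed rank are of order $N^{-\kappa/2}$, then a transition takes place at rank $N^{\kappa/(\kappa+1)}$. The rescaled outliers form a lattice below this rank, follow Dyson's Brownian motion started from a lattice at this rank, and follow the sine process above it. Every $\kappa\in\N$ occurs.
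\end{abstract}

\section{Introduction}

A perturbation of small rank can detach eigenvalues from the bulk of a large random matrix. For fixed rank there is a rich theory of these outliers, which includes the BBP transition \cite{BBP,Pec} and results for sums \cite{BN} and polynomials \cite{BBC,Cap}. Purely discrete limiting spectra are described by cyclic monotone independence \cite{CHS}. Collins, Fujie, Hasebe, Leid and Sakuma \cite{CFHLS} studied the fluctuations for polynomials on a Haar unitary and finite rank matrices. They found that a simple eigenvalue fluctuates at order $N^{-\kappa/2}$, where the integer $\kappa$ depends on the model, and that the limit is a polynomial of degree $\kappa$ in Gaussian variables. See \cite{SV} for a recent statistical application.

Much less is known when the rank $r$ grows. P\'ech\'e \cite{Pec} treated the largest eigenvalue of the deformed GUE by exact formulas. Huang \cite{Hua} located the outliers of additive and multiplicative perturbations of rank $o(N)$ up to $O(\sqrt{r/N})$, and left their joint law open \cite[Remark 2.5]{Hua}. At the opposite extreme of full rank, bulk universality is known for $A+UBU^*$ \cite{CL} and for polynomials of Wigner matrices \cite{Wig}. One would like to know at which rank the picture of separately fluctuating outliers breaks down, and what replaces it. We show that the answer is governed by the exponent $\kappa$ of \cite{CFHLS}.

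Let $U=(U_1,\dots,U_\ell)$ be independent Haar unitaries of size $N$, and let $\alpha_1,\dots,\alpha_k$ be smooth real functions on $[0,1]$. Given \emph{nodes} $x_1,\dots,x_r\in[0,1]$, we consider
\begin{equation}\label{eq:model}
X=P(U,U^*,A_1,\dots,A_k),\qquad A_j=\diag(\alpha_j(x_1),\dots,\alpha_j(x_r),0,\dots,0),
\end{equation}
where $P$ is any self-adjoint noncommutative polynomial. Monomials containing no $A_j$ are allowed, so $X$ may have a nontrivial bulk.

Let $u=(u_1,\dots,u_\ell)$ be the generators of the free group $\mathbb F_\ell$, acting on $\ell^2(\mathbb F_\ell)$. Let $e$ be the projection onto $\delta_1$ and let $\tau=\langle\delta_1,\cdot\,\delta_1\rangle$. Put
\[
p_0=P(u,u^*,0,\dots,0),\qquad h(x)=P(u,u^*,\alpha_1(x)e,\dots,\alpha_k(x)e).
\]
The spectrum of $p_0$ is the bulk, and the eigenvalues of $h(x)$ outside it are the outliers produced by a node at $x$.

\begin{Def*}
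A number $E\in\R\setminus\spec(p_0)$ is a \emph{simple energy} if it is an eigenvalue of $h(x_*)$ for exactly one $x_*\in[0,1]$, this $x_*$ lies in $(0,1)$, the eigenvalue is simple, and its unit eigenvector $\psi$ satisfies $\beta:=\langle\psi,h'(x_*)\psi\rangle\ne0$.
\end{Def*}

The first statement adapts \cite[Theorem 1.2]{CFHLS} to \eqref{eq:model}. It serves to define $\kappa$.

\begin{Thm}\label{thm:fixed}
Let $E$ be a simple energy. There is $\kappa\in\N\cup\{\infty\}$ with the following property. Fix $r$ and nodes $x_1=x_*$ and $x_2,\dots,x_r\ne x_*$. With probability tending to one, $X$ has exactly one eigenvalue $\mu^{(N)}$ in a small neighborhood of $E$. If $\kappa<\infty$, then $N^{\kappa/2}(\mu^{(N)}-E)$ converges in law to a homogeneous polynomial of degree $\kappa$ in Gaussian variables, which is nonzero for some choice of $r$ and the nodes. If $\kappa=\infty$, then $N^D(\mu^{(N)}-E)\to0$ in probability for every $D$.
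\end{Thm}

Let $p_t$ be the $N(0,t)$ density for $t>0$, and let $\sinc x=\sin(\pi x)/(\pi x)$. For $0<t<\infty$, denote by $\Dy_t$ the determinantal process with kernel
\begin{equation}\label{eq:Dy}
\sum_{j\in\Z}p_t(y-j)\int_{-1/2}^{1/2}e^{2\pi^2ts^2+2\pi is(x-j)}\,ds .
\end{equation}
This is Dyson's Brownian motion started from $\Z$ and observed at time $t$, constructed by Johansson \cite{Joh04}. Let $\Dy_0=\Z$, and let $\Dy_\infty$ be the sine process, with kernel $\sinc(x-y)$. Our main result is the following.

\begin{Thm}\label{thm:main}
Let $E$ be a simple energy and let $x_i=i/r$. Suppose that $r\to\infty$ and $r\le N^{1-\delta}$ for a fixed $\delta\in(0,1)$. Put
\[
t_N=\sigma^2\,\frac{r^{\kappa+1}}{N^{\kappa}},
\]
where $\sigma>0$ is the constant given by \eqref{eq:sigma}, and put $t_N=0$ if $\kappa=\infty$. If $t_N\to t\in[0,\infty]$, then there are deterministic $\vartheta_N\in[0,1)$ such that the point process
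\[
\Big\{\frac{r(\mu-E)}{\beta}-\vartheta_N:\ \mu\text{ an eigenvalue of }X\Big\}
\]
converges in law, for the vague topology, to $\Dy_t$. If $t=\infty$, one can take $\vartheta_N=0$.
\end{Thm}

We point out three features of this result.
\begin{itemize}
\item The critical ranks form the sequence $N^{1/2},N^{2/3},N^{3/4},\dots$, and all of them occur. At simple energies, $UA+AU^*$ gives $N^{1/2}$ and $A_1+UA_2U^*$ gives $N^{2/3}$; see Subsection \ref{sec:examples}.
\item The limit law at fixed rank depends on the details of $P$. The critical process depends on them only through the number $t$.
\item The sine process appears at a fixed energy, as soon as $t_N\to\infty$ however slowly, and up to rank $N^{1-\delta}$.
\end{itemize}

Here is the idea. We reduce the problem to a diagonal matrix with spacing $1/r$, perturbed by a polynomial of lowest degree $\kappa$ in $r\times r$ corners of functions of $U$. Its entries fluctuate at order $r^{-1/2}(r/N)^{\kappa/2}$, which equals the spacing at the critical rank. Near that rank only a short window of nodes matters, and there the perturbation is close to a GUE matrix. Far above it we delete a few nodes and prove a local law for what remains. Restoring these nodes then acts like adding an independent Wishart matrix, which is an exactly solvable operation.

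\begin{Rem}
Deriving the sine kernel from a local law and a small solvable component goes back to \cite{Joh01,EPRSY}. Matrices that contain an independent GUE or Wigner summand have been studied in depth \cite{LSY,CNV,CEH}, but \eqref{eq:model} has no such summand. The crossover $\Dy_t$ also appears for products of random matrices \cite{ABK}. Theorem \ref{thm:main} does not cover energies at which several branches overlap, the endpoints of a branch, or ranks $N^{1-o(1)}$.
\end{Rem}

Section 2 collects the tools. Section 3 gives the algorithm for $\kappa$ and $\sigma$, the proof of Theorem \ref{thm:fixed} and examples. Section 4 proves Theorem \ref{thm:main}.

\section{Technical tools}

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, and $\tr=N^{-1}\Tr$. The letters $c,C$ denote positive constants. GUE matrices have entries of variance one. An event is \emph{overwhelming} if it has probability $1-O(r^{-D})$ for every $D$. We write $a\prec b$, or $a=O_\prec(b)$, if $\|a\|\le r^\alpha b$ is overwhelming for every $\alpha>0$, uniformly in all parameters. If $\xi$ has $n\le r$ independent standard complex Gaussian columns $\xi_i$ and $M$ is independent of $\xi$, the usual Gaussian estimates read
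\begin{equation}\label{eq:gauss}
\xi_i^*M\xi_j-\delta_{ij}\Tr M\prec\|M\|_2,\qquad M\xi\prec\|M\|_2+\sqrt n\,\|M\|.
\end{equation}

We quote four results.
\begin{itemize}
\item[(F1)] \cite{MM} If $f$ is $L$-Lipschitz for the Hilbert--Schmidt metric, then $|f(U)-\E f(U)|>s$ has probability at most $Ce^{-cNs^2/L^2}$.
\item[(F2)] \cite[Theorem 1.1]{Par} For self-adjoint $Q,Q'\in\C[\mathbb F_\ell]$ and a bounded $f$ with six bounded derivatives, uniformly in $s\in[-1,1]$,
\[
\E\tr f(Q(U)+sQ'(U))=\tau(f(Q+sQ'))+O(N^{-2}\log^2N).
\]
\item[(F3)] \cite{Lin}, see also \cite{MSY}. The operators $u_i$ generate the free skew field inside the algebra of operators affiliated with the group von Neumann algebra. Hence a rational expression that vanishes at $u$ vanishes at every tuple of matrices at which it is defined.
\item[(F4)] (Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pol}) Let $\zeta_j$ be independent centered vectors in $\R^d$, let $\eta>0$, and put $b=d\eta^{-3}\sum\E|\zeta_j|^3$. Then $\sum\zeta_j$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability at most $Cb(1+|\log b|/d)$.
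\end{itemize}

\subsection{Corners of functions of Haar unitaries}

Let $F\colon\C^r\to\C^N$ be the coordinate inclusion, $X_0=P(U,U^*,0,\dots,0)$ and $g=(p_0-E)^{-1}$. Fix a bounded open neighborhood $\mathcal O$ of $\spec(p_0)$ whose closure misses $E$, and a real $\phi\in C_c^\infty(\R)$ equal to $(x-E)^{-1}$ on $\mathcal O$.

\begin{Lem}\label{lem:corner}
We have $\spec(X_0)\subset\mathcal O$ with probability $1-O(N^{-1}\log^2N)$. Let $y$ be a product of group elements and at most two factors $g$. Let $Y$ be obtained from it by substituting $U$ for $u$ and $\phi(X_0)$ for $g$. Then $\E Y=(\tau(y)+o(N^{-1/2}))1_N$, and
\[
\mathbb P\big(\|F^*YF-\tau(y)\|>s\sqrt{r/N}\big)\le e^{-crs^2}\qquad(s\ge C).
\]
\end{Lem}

\begin{proof}
For the first claim, apply (F2) to a function $f\ge0$ that vanishes on $\spec(p_0)$ and equals $1$ outside $\mathcal O$.

By conjugation invariance $\E Y$ is scalar. If $y$ contains no $g$, its value follows from (F2). Otherwise take $f\in C_c^\infty(\R)$ equal to $\log|x-E|$ on $\mathcal O$, and a self-adjoint $Q\in\C[\mathbb F_\ell]$. The functions $\E\tr f(X_0+sQ(U))$ and $\tau(f(p_0+sQ))$ have bounded third derivatives in $s$, by Fourier inversion and Duhamel's formula. By (F2) and difference quotients of step $N^{-2/3}$, their first two derivatives at $0$ differ by $o(N^{-1/2})$. For the second function these derivatives are $\tau(Qg)$ and $-\tau(QgQg)$, and the same formulas hold for matrices when $\spec(X_0)\subset\mathcal O$. Linearity, polarization and cyclicity of the trace give $\E Y$.

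Finally, $Y$ is a Lipschitz function of $U$. Apply (F1) to $\langle Fv,YFv\rangle$ for $v$ in a net of size $e^{Cr}$ of the unit sphere of $\C^r$.
\end{proof}

\subsection{Comparison of spectra}

For sequences of random Hermitian matrices, with eigenvalues in increasing order, we write $H\approx\tilde H$ if the following holds for every $L$ with probability tending to one: after a shift of the labels, each eigenvalue of either matrix in $[-L,L]$ is within $1/L$ of the eigenvalue of the other with the same label. This is an equivalence relation, and it preserves limits in law of the eigenvalue point processes. The hypotheses below are meant in probability.

\begin{Lem}\label{lem:compare}
\begin{itemize}
\item[(i)] If $\|H-\tilde H\|\to0$, or if $\tilde H=R^*HR$ with $\|R-1\|\to0$, then $H\approx\tilde H$.
\item[(ii)] If $H=(H_{ij})_{i,j=1}^2$ satisfies $\|H_{22}^{-1}\|\to0$ and $\|H_{22}^{-1}H_{21}\|\to0$, then $H\approx H_{11}-H_{12}H_{22}^{-1}H_{21}$.
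\item[(iii)] Let $D,S,\tilde S$ be Hermitian, $q\to\infty$ and $\omega=(q+|D|)^{-1/2}$. If $\|\omega S\omega\|\to0$ and $q\|\omega\tilde S\omega\|\to0$, then $D+S\approx D+S+\tilde S$.
\end{itemize}
\end{Lem}

\begin{proof}
Part (i) follows from Weyl's inequality and from Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, by which the $j$-th eigenvalue of $R^*HR$ is that of $H$ times a number between the extreme eigenvalues of $R^*R$. Part (ii) follows from (i) by block elimination.

For (iii), let $\psi$ be a unit eigenvector of $D+S+s\tilde S$, $s\in[0,1]$, with eigenvalue in $[-q,q]$. Pairing the eigenvalue equation with $\sgn(D)\psi$ gives
\[
\langle\psi,|D|\psi\rangle\le q+\tfrac12\langle\psi,(q+|D|)\psi\rangle,
\]
so $\|\omega^{-1}\psi\|^2\le4q$. As $s$ varies, eigenvalues in $[-q,q]$ therefore move at speed $|\langle\psi,\tilde S\psi\rangle|\le4q\|\omega\tilde S\omega\|$.
\end{proof}

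\subsection{Two solvable models}

Let $y_j$ be finitely many distinct reals. Put $\Phi(v)=\prod_j(v-y_j)$ and $\Phi_j(v)=\Phi(v)/(\Phi'(y_j)(v-y_j))$. Consider $\diag(y_j)+\sqrt t\,\GUE$ and $\diag(y_j)+\theta\xi\xi^*$, where $\theta>0$ and $\xi$ has $n$ standard complex Gaussian columns. In both cases the ordered eigenvalues have density
\[
\prod_{i<j}\frac{x_j-x_i}{y_j-y_i}\,\det[\varpi(x_i-y_j)].
\]
In the first case $\varpi=p_t$ \cite{Joh01}. In the second, $\varpi(s)=s^{n-1}e^{-s/\theta}1_{s>0}/(\theta^n(n-1)!)$. For $n=1$ this is the classical interlacing density (see \cite{FR}), and Andr\'eief's identity gives general $n$. Put $\mathcal T=e^{-t\partial^2/2}$ and $\mathcal T=(1-\theta\partial)^n$, respectively. Then $\int\varpi(x-y_i)\mathcal T\Phi_j(x)\,dx=\Phi_j(y_i)=\delta_{ij}$, so the eigenvalues are determinantal with kernel
\begin{equation}\label{eq:kernel}
\cK(x,y)=\sum_j\varpi(y-y_j)\,\mathcal T\Phi_j(x).
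\end{equation}
The next lemma is a version of \cite[Theorem 2.5]{Joh04} in which the time may vary.

\begin{Lem}\label{lem:lattice}
Let $0<t_n\le n^{1/4}$ with $t_n\to t_\infty\in[0,\infty]$, and let $j_n$ be integers with $|j_n|\le n^{1/4}$. Then the eigenvalues of $\diag(-n,\dots,n)+\sqrt{t_n}\,\GUE-j_n$ converge in law to $\Dy_{t_\infty}$.
\end{Lem}

\begin{proof}
Write $t=t_n$, and let $x,y$ stay within bounded distance of $j_n$. Up to a constant, $\Phi(v)=\sin(\pi v)/R(v)$ with $R(v)=\prod_{j>n}(1-v^2/j^2)$. We have
\[
|R(v)|\le e^{|v|^2/n},\qquad |R(x+is)|\ge R(x)\to1,\qquad 0\le R(j)\le1\quad(|j|\le n),
\]
and $R(j_n+v)\to1$ locally uniformly. Moreover
\[
\Phi_j(v)=\sinc(v-j)\frac{R(j)}{R(v)},\qquad \mathcal T\Phi_j(x)=\int p_t(s)\Phi_j(x+is)\,ds .
\]
If $0<t_\infty<\infty$, dominated convergence gives \eqref{eq:Dy}. If $t_\infty=0$, write the correlation functions as
\[
\sum_{j_1,\dots,j_m}\prod_ip_t(x_i-j_i)\,\det[\mathcal T\Phi_{j_i}(x_l)]_{i,l}.
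\]
After the shift by $j_n$, they converge vaguely to the counting measure on $m$-tuples of distinct integers, as required.

Let $t_\infty=\infty$ and $v=x+is$. The sum over $j$ in \eqref{eq:kernel} is a sum of residues of $z\mapsto p_t(y-z)\Phi(v)/(\Phi(z)(v-z))$. Integrate this function around the strip $|\Im z|\le\pi t$. The pole $z=v$ contributes to $\cK(x,y)$ the term
\[
\int_{-\pi t}^{\pi t}p_t(s)p_t(y-x-is)\,ds=e^{-(x-y)^2/2t}\sinc(x-y).
\]
By the bounds on $R$, the lines $z=a\pm i\pi t$ contribute at most
\[
\frac Ct\iint\frac{e^{-(|s|-\pi t)^2/2t-(a-y)^2/4t}}{\big||s|-\pi t\big|+|a-x|}\,ds\,da=O(t^{-1/2}).\qedhere
\]
\end{proof}

\begin{Lem}\label{lem:wishart}
Let $n\to\infty$ and $cn^{-1/4}\le\theta\le Cn^{-1/4}$. Suppose that $|y_j|\le n^{10}$, that each interval of length $n^{1/4}$ contains at most $Cn^{1/4}$ of the $y_j$, and that $m(v)=\sum_j(y_j-v)^{-1}$ satisfies
\[
\Im m(v)=\pi+O(n^{-1/10})\qquad(|\Re v|\le3n,\ \ n^{1/4}/2\le\Im v\le3n).
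\]
Then the eigenvalues of $\diag(y_j)+\theta\xi\xi^*$ converge in law to the sine process.
\end{Lem}

\begin{proof}
By Lemma \ref{lem:compare}(i) we may take the $y_j$ distinct. The counting bound gives
\begin{equation}\label{eq:crude}
|m(v)|\le C(\log n+n^{1/4}/|\Im v|).
\end{equation}
On $\mathcal R=\{|\Re v|\le n,\ n^{1/4}\le\Im v\le n\}$, the gradient estimate for harmonic functions gives $|m'(v)|\le Cn^{-1/10}/\Im v$. Hence $m=c_0+i\pi+o(1)$ on $\mathcal R$, with a real $c_0=O(\log n)$. We show that
\begin{equation}\label{eq:goal}
\cK(x,y)=e^{-c_0(x-y)}(\sinc(x-y)+o(1))
\end{equation}
uniformly for bounded $x,y$ with $\Phi(y)\ne0$. This suffices, since the exponential cancels in determinants. The estimates above are stable under bounded translations, with the same $c_0$, so we take $y=0$.

\step{The critical point.} Let $e^{f(v)}=\Phi(v)(-v)^{-n}e^{-v/\theta}$, so that $f'=-m-n/v-1/\theta$. The map $v\mapsto-n/(\theta^{-1}+m(v))$ preserves the closed disc of radius $n\theta^2$ around $-n/(\theta^{-1}+c_0+i\pi)$. It therefore has a fixed point $v_c$, and
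\[
f'(v_c)=0,\quad -n/v_c=\theta^{-1}+c_0+i\pi+o(1),\quad|v_c|\sim n\theta,\quad\Im v_c\sim\pi n\theta^2 .
\]
We have
\begin{equation}\label{eq:fprime}
\frac d{d\zeta}f(v_c\zeta)=n(1-1/\zeta)-v_c\big(m(v_c\zeta)-m(v_c)\big).
\end{equation}
On the convex set $\mathcal R$ we know that $m(v)-m(v_c)=o(1)|v-v_c|/(n\theta^2)$. Thus
\begin{equation}\label{eq:f}
f(v_c\zeta)-f(v_c)=n\big(\zeta-1-\log\zeta+o(1)|\zeta-1|^2\big)\qquad(v_c\zeta\in\mathcal R).
\end{equation}
We claim that, on the upper half of the circle $|v|=|v_c|$ and for $\zeta>0$,
\begin{equation}\label{eq:descent}
\Re\big(f(v_ce^{ia})-f(v_c)\big)\le-cna^2,\qquad
\Re\big(f(v_c\zeta)-f(v_c)\big)\ge\frac n2(\zeta-1-\log\zeta),
\end{equation}
where $|a|<\pi$. The first bound follows from \eqref{eq:f} if $\Im v\ge n^{1/4}$. Otherwise $|a|\ge c\theta$, and we raise $v$ vertically to height $n^{1/4}$ before applying \eqref{eq:f}. This increases $|\Phi|$, changes $n\log|v|$ by $O(1)$, and changes $v/v_c$ by $O(n^{-1/2})=o(|a|)$. The second bound follows from \eqref{eq:f} for $\zeta\in[1/2,2]$. For other $\zeta$ it follows by integrating \eqref{eq:fprime}, whose last term is $o(n)(1+1/\zeta)$ by \eqref{eq:crude}.

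\step{The kernel.} Since $1-\theta\partial=-\theta e^{x/\theta}\partial e^{-x/\theta}$, Cauchy's formula turns \eqref{eq:kernel} into
\[
\cK(x,0)=-\frac n{2\pi i}\oint_{|v|=|v_c|}\frac{e^{(x-v)/\theta}\Phi(v)}{(x-v)^{n+1}}\sum_{y_j<0}\operatorname*{Res}_{z=y_j}\frac{(-z)^{n-1}e^{z/\theta}}{\Phi(z)(v-z)}\,dv .
\]
Express the sum by an integral over the rays $\R_+v_c$ and $\R_+\bar v_c$, which enclose the negative axis. The pole $z=v$ contributes
\[
-\frac{ne^{x/\theta}}{2\pi i}\int_{v_c}^{\bar v_c}\frac{(-v)^{n-1}}{(x-v)^{n+1}}\,dv
=\frac{e^{x/\theta}}{2\pi ix}\Big[(1-x/v)^{-n}\Big]_{v_c}^{\bar v_c}=e^{-c_0x}(\sinc x+o(1)).
\]
Up to a constant, the remaining double integral has integrand
\[
n\,e^{x/\theta}(1-x/v)^{-n-1}\,\frac{e^{f(v)-f(z)}}{vz(v-z)} .
\]
At $v=v_ce^{ia}$ we have $|e^{x/\theta}(1-x/v)^{-n-1}|\le Ce^{-c_0x+Ca^2/\theta}$. By \eqref{eq:descent} and conjugation symmetry, the double integral is at most
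\[
\frac{Cn\,e^{-c_0x}}{|v_c|}\int_0^\infty\!\!\int_{-\pi}^{\pi}\frac{e^{-cna^2-n(\zeta-1-\log\zeta)/2}}{\zeta\,|e^{ia}-\zeta|}\,da\,d\zeta\le\frac{Ce^{-c_0x}}{\theta\sqrt n}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{The exponent: a general algorithm and examples}

Dividing $P$ and $E$ by $\beta$, we assume that $\beta=1$, except in the examples.

\subsection{Algorithm and proof of Theorem \ref{thm:fixed}}

The reduction applies to arbitrary nodes with $r/N\to0$.

\step{Reduction to corners.} This step is a form of the equation for outliers used in \cite{BN,Hua}. Identify a function $f$ on $[0,1]$ with the matrix $\diag(f(x_i))\in M_r(\C)$, so that $A_j=F\alpha_jF^*$. For a large enough finite set $\cW\subset\mathbb F_\ell$, we have
\[
X=X_0+JMJ^*,\qquad h(x)=p_0+J_0M_0(x)J_0^* .
\]
Here $J=(w(U)F)_{w\in\cW}$, and $J_0$ is the inclusion of $\C^{\cW}$ in $\ell^2(\mathbb F_\ell)$. The self-adjoint matrix $M$ has entries that are polynomials in the $\alpha_j$ and in corners $F^*w(U)F$. Replacing each corner by $\tau(w)$ gives $M_0$.

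Put $\cG_0=J_0^*gJ_0$ and $\cN_0=J_0^*g^2J_0>0$. We may assume that $\cG_0$ is invertible. Indeed, if $\cG_0\zeta=0$ with $\zeta\ne0$, add to $\cW$ a point at which $gJ_0\zeta$ does not vanish. This increases the rank of $\cG_0$ by two, and so lowers its nullity by one.

Let $G_0=(X_0-E)^{-1}$, $\cG=J^*G_0J$ and $\cN=J^*G_0^2J$. By Lemma \ref{lem:corner}, with probability tending to one, $G_0=\phi(X_0)$, $\cG=\cG_0\otimes1_r+o(1)$ and $\cN=\cN_0\otimes1_r+o(1)$. Then $\C^N=\ran(G_0J)\oplus\ker J^*$. The summands are orthogonal for the form of $X-E$, because $(X-E)G_0J=J(1+M\cG)$. The compression of $X-E$ to $\ker J^*$ has the bounded inverse $G_0-G_0J\cG^{-1}J^*G_0$. Taking a Schur complement, we see that for small real $z$ the number of eigenvalues of $X$ below $E+z$ equals, up to a term independent of $z$, the number of negative eigenvalues of
\[
\cG+\cG M\cG-z\cN+O(z^2).
\]
Hence the small eigenvalues $z$ of $X-E$ agree, up to factors $1+O(|z|)+o(1)$, with those of
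\[
K=\cN_0^{-1/2}(\cG+\cG M\cG)\cN_0^{-1/2}.
\]

Consider the span of $1$, the words occurring in $M$ and their inverses, and the elements $w^{-1}gw'$ with $w,w'\in\cW$. Choose self-adjoint elements $y_a$ which, together with $1$, form an orthonormal basis of it in $L^2(\tau)$. Define Hermitian matrices $Y_a$ by the substitution of Lemma \ref{lem:corner}, and put
\[
T_a=F^*Y_aF,\qquad\|T\|=\max_a\|T_a\|.
\]
By (F3), the expansions in this basis remain exactly valid at $U$. So $K$ is a polynomial in the $T_a$ and in smooth functions of the nodes, and this polynomial depends neither on $N$ nor on the nodes.

Let $\cP$ be the algebraic free product of $C^\infty([0,1])$ and the free algebra on self-adjoint letters $\s_a$, graded by the number of letters. We regard $K$ as a self-adjoint matrix over $\cP$, evaluated at $\s_a=T_a$. Its part of degree zero, $K_0(x)$, is the compression of $h(x)-E$ by the isometry $gJ_0\cN_0^{-1/2}$. The range of this isometry contains $\ker(h(x)-E)$, and $(h(x)-E)gJ_0=J_0(1+M_0\cG_0)$. It therefore identifies $\ker K_0(x)$ with $\ker(h(x)-E)$. Thus $K_0(x)$ is invertible for $x\ne x_*$. Near $x_*$ it has a simple eigenvalue $\lambda(x)$ with a smooth unit eigenvector $v(x)$, and $\lambda(x_*)=0$, $\lambda'(x_*)=1$.

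\step{Reduction to one branch.} We use a congruence version of the Schrieffer--Wolff transformation \cite{SW}. Take a smooth real cutoff $\chi$ with $\chi(x_*)=1$, supported in a short interval on which $\lambda$ is simple and $\lambda'>0$. Extend $\lambda$ from this interval to a smooth function on $[0,1]$ with $\lambda'>0$. Every smooth vector function $f$ can be written as
\[
f=\langle v(x_*),f(x_*)\rangle\,\chi v+K_0\tilde f
\]
with $\tilde f$ smooth, because a smooth function vanishing at $x_*$ is divisible by $\lambda$. Apply this to the first and last coefficient of each monomial, and symmetrize. It follows that a self-adjoint homogeneous matrix over $\cP$ of degree $s\ge1$ has the form
\[
\chi v\,W_s\,v^*\chi+K_0S+S^*K_0 .
\]
Here $S$ and $W_s=W_s^*\in\cP$ are homogeneous of degree $s$, and the monomials of $W_s$ begin and end with a letter. Do this for the degree $s$ part of $K$ and replace $K$ by $(1-S)^*K(1-S)$. This removes $K_0S+S^*K_0$ and leaves lower degrees unchanged. After the steps $s=1,\dots,L$ we obtain
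\[
K_0+\chi v(W_1+\dots+W_L)v^*\chi+(\text{terms of degree}>L).
\]
The first two terms preserve the span of the vectors $v(x_i)\otimes e_i$ with $\chi(x_i)\ne0$. On its complement they act as $K_0$, which has a bounded inverse there. By the theorems of Ostrowski and Weyl, the small eigenvalues $z$ of $X-E$ and $\tilde z$ of the $r\times r$ matrix
\begin{equation}\label{eq:scalar}
\lambda+\chi(W_1+\dots+W_L)(T)\chi
\end{equation}
can be matched in order, with
\begin{equation}\label{eq:match}
\tilde z=z\,(1+O(|z|)+o(1))+O(\|T\|^{L+1}).
\end{equation}
We define
\[
\kappa=\inf\{s\ge1: W_s\ne0\}.
\]
If $\kappa<\infty$, identify $\s_{a_1}f_1\s_{a_2}\cdots f_{\kappa-1}\s_{a_\kappa}$ with $f_1\otimes\dots\otimes f_{\kappa-1}$. Then $W_\kappa$ is described by smooth functions $k_{\mathbf a}$ on $[0,1]^{\kappa-1}$, indexed by $\mathbf a=(a_1,\dots,a_\kappa)$ and not all zero.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
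For fixed $r$, the matrices $\sqrt N\,T_a$ converge jointly to independent GUE matrices $G_a$; compare \cite{BCR}. To see this, use invariance to replace $F$ by $\Gamma(\Gamma^*\Gamma)^{-1/2}$, with $\Gamma$ Gaussian and independent of $U$. By Lemma \ref{lem:corner} and (F1), $\sqrt N\tr Y_a\to0$ and $\tr Y_aY_b\to\delta_{ab}$ in probability. Real linear combinations of the entries of the matrices $N^{-1/2}\Gamma^*Y_a\Gamma$ are Gaussian quadratic forms of norm $O(N^{-1/2})$, so the central limit theorem applies.

The small eigenvalue of \eqref{eq:scalar} is $0$ if $\kappa=\infty$. Otherwise, for $L=\kappa$, it is $W_\kappa(T)_{11}+O(\|T\|^{\kappa+1})$. The convergence statements follow from \eqref{eq:match}, with limit $W_\kappa(G)_{11}$. For $r=\kappa$, the coefficient of $(G_{a_1})_{12}(G_{a_2})_{23}\cdots(G_{a_\kappa})_{\kappa1}$ in this polynomial is $k_{\mathbf a}(x_2,\dots,x_\kappa)$. It is nonzero for suitable $\mathbf a$ and $x_2,\dots,x_\kappa\ne x_*$.
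\end{proof}

\subsection{The constant $\sigma$}

Suppose that $\kappa<\infty$. Consider the full Fock space over $\bigoplus_aL^2[0,1]$, with vacuum $\Omega$. Let $\s_a$ act as creation plus annihilation of the function $1$ in the $a$-th summand. Given $x\in[0,1]$, let a function $f$ act by multiplication on the first tensor factor, and by $f(x)$ on $\Omega$. This defines states $\varphi_x=\langle\Omega,\cdot\,\Omega\rangle$ on $\cP$. For $R=f_0\s_{a_1}f_1\cdots\s_{a_s}f_s$, sorting by the letter that pairs with $\s_{a_1}$ gives
\begin{equation}\label{eq:recursion}
\varphi_x(R)=f_0(x)\sum_{j=2}^s\delta_{a_1a_j}\Big(\int_0^1\varphi_y(f_1\s_{a_2}\cdots f_{j-1})\,dy\Big)\varphi_x(f_j\s_{a_{j+1}}\cdots f_s).
\end{equation}
In particular $\varphi_x(R)$ is smooth in $x$. Define
\begin{equation}\label{eq:sigma}
L_a=\sum_{R_1\s_aR_2}\varphi_{x_*}(R_2)\,R_1,\qquad\Sigma=\sum_aL_aL_a^*,\qquad\sigma^2=\varphi_{x_*}(\Sigma),
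\end{equation}
where the first sum runs over all factorizations $R_1\s_aR_2$ of the monomials of $\chi W_\kappa\chi$. Keeping only the components of $L_a^*\Omega$ of tensor degree $\kappa-1$, we get
\[
\sigma^2\ge\sum_{\mathbf a}\|k_{\mathbf a}\|_{L^2}^2>0,
\]
with equality if $\kappa\le2$. For $\kappa=1$, therefore, $\sigma^2$ is the variance of the limit of $\sqrt N(\mu^{(N)}-E)/\beta$. For $\kappa=2$, each node $x\ne x_*$ adds an independent summand to the limit of $N(\mu^{(N)}-E)/\beta$, and $\sigma^2$ is the integral of its variance over $x$.

\subsection{Examples}\label{sec:examples}

In these examples $\alpha_1'>0$ on $[0,1]$ and $x_*\in(0,1)$.

\begin{Exam}
Let $X=X_0+A_1$ with $p_0$ not scalar. Let $E\notin\spec(p_0)$ satisfy $\alpha_1(x_*)\tau(g)=-1$. We can take $\cW=\{1\}$, so that $\cG=\tau(g)+(\tau(g^2)-\tau(g)^2)^{1/2}T_1$. Then $\kappa=1$ and
\[
t_N=\frac{\tau(g^2)-\tau(g)^2}{\alpha_1'(x_*)^2\,\tau(g)^4}\cdot\frac{r^2}N .
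\]
\end{Exam}

\begin{Exam}
Let $X=U_1A_1+A_1U_1^*$ with $\alpha_1>0$ and $E=\alpha_1(x_*)$. By \cite[Section 3.2]{CFHLS}, the limit at fixed rank is $N(0,E^2/2)$. Hence $\kappa=1$ and $t_N=E^2r^2/(2\alpha_1'(x_*)^2N)$.
\end{Exam}

\begin{Exam}
Let $X=A_1+U_1A_2U_1^*$, where $\alpha_1,\alpha_2$ do not vanish and $E=\alpha_1(x_*)$ is not a value of $\alpha_2$. By \cite[Section 4.3]{CFHLS}, a node $x$ contributes $E\alpha_2(x)/(E-\alpha_2(x))$ times a standard exponential variable to the limit of $N(\mu^{(N)}-E)$. Hence $\kappa=2$ and
\[
t_N=\frac{r^3}{\alpha_1'(x_*)^2N^2}\int_0^1\Big(\frac{E\alpha_2(x)}{E-\alpha_2(x)}\Big)^2dx .
\]
\end{Exam}

\begin{Exam}
Let $\alpha_1(x)=1+x$, $\alpha_2=1$, $s\in\N$ and
\[
X=A_1+(A_2U_1A_2)^s+(A_2U_1^*A_2)^s .
\]
Then $h(x)=(1+x)e$, so every $E\in(1,2)$ is a simple energy. The nonzero block of $X$ is $\alpha_1+\widehat U^s+(\widehat U^*)^s$ with $\widehat U=F^*U_1F$. First order perturbation theory gives $\kappa=s$, and the critical rank is $N^{s/(s+1)}$.
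\end{Exam}

\section{Growing rank: proof of Theorem \ref{thm:main}}

Now $x_i=i/r$. Take $L>2/\delta$ in \eqref{eq:scalar}, so that $r\|T\|^{L+1}\to0$. If $\kappa=\infty$, then $r(X-E)\approx r\lambda$. The eigenvalues of $r\lambda$ in a bounded interval are $i-rx_*+o(1)$, and the theorem follows. So let $\kappa\le L<\infty$, and set
\[
\epsilon=\frac rN,\qquad\gamma=r\epsilon^\kappa,\qquad\nu=r^{-\delta/8},\qquad\eta_0=r\nu^4,\qquad Z_a=\frac{T_a}{\sqrt\epsilon}.
\]
Then $t_N=\sigma^2\gamma$, and each of $\epsilon$, $1/r$ and $\gamma/r$ is at most $\nu^8$. By \eqref{eq:match},
\[
r(X-E)\approx H:=r\lambda+\sqrt{r\gamma}\,V(Z),\qquad V=\sum_{s=\kappa}^L\epsilon^{(s-\kappa)/2}\chi W_s\chi .
\]
By Lemma \ref{lem:corner}, the norms $\|Z_a\|$ have bounded moments, and $\|Z_a\|\le C$ with probability $1-e^{-cr}$. Bounds on random quantities below hold with overwhelming probability unless stated otherwise. We abbreviate $V(Z)$ and $\Sigma(Z)$ to $V$ and $\Sigma$. An index $i$ is \emph{central} if $|x_i-x_*|\le\nu^2$, and $\Pi_0$ is the projection onto the central coordinates.

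\subsection{Deleting nodes}\label{sec:delete}

To delete a set of nodes means to remove the corresponding rows and columns from the $Z_a$ and from the diagonal coefficients, keeping $r,\epsilon,\gamma$ unchanged. In this subsection we allow that up to $\nu^{-1}$ nodes have been deleted beforehand.

Let $I$ be a set of $n\le\nu^{-1}$ indices. A prime denotes a matrix computed after deleting $I$. By invariance we may take for $F$ a uniform orthonormal frame independent of $U$. Let $\cF'$ be generated by $U$ and the columns $F'$ outside $I$. The remaining columns are $N^{-1/2}\Gamma\rho$, where $\Gamma$ has independent standard Gaussian columns in $\ran(F')^\perp$ and $\rho=(\Gamma^*\Gamma/N)^{-1/2}$. Given $\cF'$, the columns of the stacked matrix $(F'^*Y_a\Gamma)_a$ have covariance
\[
\Lambda^2=\big(F'^*Y_a(1-F'F'^*)Y_bF'\big)_{a,b}=1+O(\sqrt\epsilon),
\]
by Lemma \ref{lem:corner}. Therefore the blocks $c_a=(Z_a)_{I^c,I}$ satisfy
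\begin{equation}\label{eq:column}
c_a=r^{-1/2}(\Lambda\xi)_a\,\rho,\qquad\Lambda-1\prec\nu^4,\qquad\rho-1\prec\nu^4,
\end{equation}
where $\Lambda$ is $\cF'$-measurable and $\xi=(\xi_a)_a$ is standard Gaussian and independent of $\cF'$.

\begin{Lem}\label{lem:entries}
Fix $R\in\cP$.
\begin{itemize}
\item[(i)] $\E R(Z)$ is diagonal, and $|\E R(Z)_{ii}-\E R(Z)_{jj}|\le C|x_i-x_j|$.
\item[(ii)] If $\Pi$ is a deterministic projection of rank $s$, then the norm and the trace of $\Pi(R(Z)-\E R(Z))\Pi$ are both $O_\prec(\sqrt{s/r})$.
\item[(iii)] $R(Z)_{ii}=\varphi_{x_i}(R)+O_\prec(\nu^4)$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) The law of $Z$ is invariant under simultaneous unitary conjugation. Diagonal unitaries show that the mean is diagonal. A transposition shows that $\E R(Z)_{jj}$ is obtained from $\E R(Z)_{ii}$ by exchanging $x_i$ and $x_j$. This changes each coefficient by $O(|x_i-x_j|)$ in norm.

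(ii) Truncate the eigenvalues of each $Z_a$ at a large constant. This changes $R(Z)$ with probability $O(e^{-cr})$ and its mean by $O(e^{-cr})$. It makes $R(Z)$ a $C\epsilon^{-1/2}$-Lipschitz function of $U$. Since $N\epsilon=r$, the claims follow from (F1), applied to the trace and to the quadratic forms on a net of size $e^{Cs}$.

(iii) We use induction on the degree of $R=f_0\s_{a_1}f_1\cdots\s_{a_s}f_s$. Take $I=\{i\}$. Expand $R(Z)_{ii}$ as a sum over paths, and split each path at its first return to $i$. An immediate return gives a factor $(Z_{a_1})_{ii}$, which is $O_\prec(r^{-1/2})$ by (ii) and Lemma \ref{lem:corner}. A return at step $j\ge2$ gives a factor
\[
c_{a_1}^*\tilde R(Z')c_{a_j}=\delta_{a_1a_j}\,r^{-1}\Tr\tilde R(Z')+O_\prec(\nu^4),\qquad\tilde R=f_1\s_{a_2}\cdots f_{j-1},
\]
by \eqref{eq:column} and \eqref{eq:gauss}. The difference of $\tilde R(Z')\oplus0$ and $\tilde R(Z)$ has bounded rank and norm. So by induction $r^{-1}\Tr\tilde R(Z')=\int\varphi_y(\tilde R)\,dy+O_\prec(\nu^4)$. Applying the induction hypothesis also to the rest of the path, we recover \eqref{eq:recursion}.
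\end{proof}

Write $D=\E H=\diag(d_i)$. Lemma \ref{lem:entries} gives
\begin{gather}
\|H-D\|\le C\eta_0,\qquad d_i=r\lambda(x_i)+O(\eta_0),\qquad c\le\frac{d_j-d_i}{j-i}\le C,\label{eq:D}\\
\frac{d_j-d_i}{j-i}=1+O(\nu^2)\ \text{ for central }i,j,\qquad\Pi_0\Sigma\Pi_0=\sigma^2\Pi_0+O_\prec(\nu).\label{eq:central}
\end{gather}

\begin{Lem}\label{lem:border}
If the indices in $I$ are central, then
\[
H=\begin{pmatrix}H_{II}&\sqrt\gamma\,\hat B^*\\ \sqrt\gamma\,\hat B&H'+\Delta\end{pmatrix}.
\]
There is a matrix $B$ whose columns are, given $\cF'$, independent centered complex Gaussian vectors with covariance $\Sigma'$, such that for every $\cF'$-measurable matrix $\omega$,
\[
\omega(\hat B-B)\prec\sqrt n\,\nu^2\|\omega\|_2,\qquad\omega\Delta\omega^*\prec n\nu^4\|\omega\|_2^2 .
\]
\end{Lem}

\begin{proof}
We have $\hat B=\sqrt r\,V_{I^c,I}$. Splitting paths at their first visit to $I$ gives
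\[
\hat B=\sum_{R_1\s_aR_2}R_1(Z')\,(\Lambda\xi)_a\,\rho\,R_2(Z)_{II},
\]
where the sum is over all $a$ and all factorizations of the monomials of $V$. By Lemma \ref{lem:entries}, $\rho R_2(Z)_{II}=\varphi_{x_*}(R_2)1_n+O_\prec(\nu^2)$. Terms of degree above $\kappa$ carry a factor $\sqrt\epsilon$. So \eqref{eq:column} and \eqref{eq:gauss} give the first bound, with $B=\sum_aL_a(Z')\xi_a$.

The matrix $\Delta$ comes from the paths from $I^c$ to $I^c$ that visit $I$. Splitting at the first and last visits writes it as a bounded number of terms $\sqrt{r\gamma}\,R_1(Z')c_aR_2(Z)_{II}c_b^*R_3(Z')$. Since $\sqrt{\gamma/r}\le\nu^4$, the second bound follows in the same way.
\end{proof}

Passing to subsequences, it suffices to treat separately the cases $\gamma\le\nu^{-1/4000}$ and $\gamma>\nu^{-1/4000}$. The second occurs only when $t=\infty$.

\subsection{The case $\gamma\le\nu^{-1/4000}$}

Let $n=\lfloor\nu^{-1/30}\rfloor$, so that $\gamma\le n^{1/100}$. By \eqref{eq:D} there is $i_0$ with $|d_{i_0}|\le C$, and it satisfies $|x_{i_0}-x_*|\le C\nu^4$. Let $I=\{i:|i-i_0|\le n\}$.

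\begin{Lem}\label{lem:gue}
On a suitable probability space, $\sqrt r\,(V-\E V)_{II}=\sigma\,\GUE+O(\nu^{1/5})$ with probability tending to one.
\end{Lem}

\begin{proof}
Let $I_1\supset I$ consist of $n_1=\lceil r^{1/4}\rceil$ consecutive indices. They are central, and $n_1^{-1/2}\le\nu$. Put $S=\sqrt r\,(V-\E V)_{I_1I_1}$. Then
\begin{equation}\label{eq:S}
\|S\|+|\Tr S|\prec\sqrt{n_1},\qquad\Tr S^2=n_1^2\,(\sigma^2+O_\prec(\nu)).
\end{equation}
The first bound is Lemma \ref{lem:entries}(ii). For the second, apply Lemma \ref{lem:border} to a single index $i\in I_1$, with $\omega$ the projection onto $I_1\setminus\{i\}$. Together with \eqref{eq:gauss}, \eqref{eq:central} and $S_{ii}\prec1$, it shows that the $i$-th column of $S$ has squared norm $n_1(\sigma^2+O_\prec(\nu))$.

Now move all nodes in $I_1$ to $x_{i_0}$. This changes $S$ by $O(n_1/\sqrt r)=O(r^{-1/4})$ in norm, preserves \eqref{eq:S}, and makes the law of $S$ unitarily invariant. Given the eigenvalues $\mu_j$ of the new $S$, its corner $S_{II}$ has the law of
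\[
\rho\Big(\sum_j\frac{\mu_j}{n_1}\,\xi_j\xi_j^*\Big)\rho,\qquad\rho=\Big(\frac1{n_1}\sum_j\xi_j\xi_j^*\Big)^{-1/2}=1+O_\prec(\sqrt n\,\nu),
\]
with independent standard Gaussian vectors $\xi_j\in\C^I$. The matrix $\xi_j\xi_j^*-1$ is centered and has the covariance of the GUE. By \eqref{eq:S}, the sum in the middle has mean $O_\prec(\nu)$ and covariance $\sigma^2+O_\prec(\nu)$ times that of the GUE. The third absolute moments of its centered terms add up to $O_\prec(n^3\nu)$. Apply (F4) with $d=|I|^2$ and $\eta=\nu^{1/5}$, for which $b\prec n^5\nu^{2/5}\le\nu^{1/5}$.
\end{proof}

\step{Eliminating the other nodes.} For $q\ge1$ put $\omega_q=(q+|D|)^{-1/2}$. We claim that
\begin{equation}\label{eq:weighted}
\omega_q(H-D)\omega_q\prec\sqrt{\gamma/q}.
\end{equation}
Let $Q_j$ project onto the indices with $2^jq\le q+|d_i|<2^{j+1}q$. Its rank is $O(2^jq)$. For $j\le l$, Lemma \ref{lem:entries}(ii) gives $Q_j(H-D)Q_l\prec\sqrt{\gamma2^lq}$, while the weights contribute at most $2^{-(j+l)/2}/q$. Summing over the $O(\log^2r)$ pairs proves \eqref{eq:weighted}.

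On $I^c$ let $\omega=|D|^{-1/2}$. There $\omega\le C\omega_n$, so $\|\omega\|\le Cn^{-1/2}$ and $\|\omega\|_2^2\le C\log r$. By \eqref{eq:weighted}, \eqref{eq:gauss} and Lemma \ref{lem:border}, we have $\omega B\prec1$ and $\omega\hat B\prec1$, and both $(H'+\Delta)^{-1}$ and $(H')^{-1}$ have the form
\[
\omega\big(\sgn D+O_\prec(n^{-2/5})\big)\omega .
\]
In particular $(H'+\Delta)^{-1}\prec n^{-1}$ and $(H'+\Delta)^{-1}\sqrt\gamma\,\hat B\prec\sqrt{\gamma/n}$. So Lemma \ref{lem:compare}(ii) and Lemma \ref{lem:border} give
\[
H\approx H_{II}-\gamma\hat B^*(H'+\Delta)^{-1}\hat B=H_{II}-\gamma B^*(H')^{-1}B+O_\prec(\gamma n\nu^2).
\]
Next, $\|(H')^{-1}\|_2\prec n^{-1/2}$, and Lemma \ref{lem:entries}(iii) gives
\[
\Tr\Sigma'(H')^{-1}=b_N+O_\prec(n^{-2/5}),\qquad b_N=\sum_{j\notin I}\frac{\varphi_{x_j}(\Sigma)}{d_j}=O(\log r).
\]
Thus $H\approx H_{II}-\gamma b_N+\tilde S$ by \eqref{eq:gauss}, where the entries of $\tilde S$ are $O_\prec(n^{-1/3})$.

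Apply Lemma \ref{lem:compare}(iii) on $I$, with $q=n^{1/10}$ and $S=(H-D)_{II}-\gamma b_N$. The condition on $S$ follows from \eqref{eq:weighted}. The condition on $\tilde S$ follows from $\|\omega_q\tilde S\omega_q\|\le\|\omega_q\|_2^2\max|\tilde S_{ij}|\prec n^{-1/3}$. Hence $H\approx H_{II}-\gamma b_N$.

\step{Conclusion.} By Lemma \ref{lem:gue} and \eqref{eq:central},
\[
H\approx\diag(-n,\dots,n)+\sqrt{t_N}\,\GUE+(d_{i_0}-\gamma b_N).
\]
Write the deterministic number $d_{i_0}-\gamma b_N$ as $\vartheta_N-j_N$ with $\vartheta_N\in[0,1)$ and $j_N\in\Z$. Then $|j_N|\le n^{1/4}$, and Lemma \ref{lem:lattice} gives the convergence to $\Dy_t$. If $t=\infty$, the bounded shift $\vartheta_N$ can be dropped because the sine process is translation invariant.

\subsection{The case $\gamma>\nu^{-1/4000}$}

We first prove a local law.

\begin{Lem}\label{lem:local}
Suppose that at most $\min(\nu^{-1},\sqrt\gamma)$ nodes have been deleted, and let $m(z)=\Tr(H-z)^{-1}$. Fix $\alpha>0$. Simultaneously for all $z$ with $|\Re z|\le\eta_0$ and $r^\alpha\le\eta:=\Im z\le\eta_0$,
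\[
\Im m(z)-\pi\prec\eta^{-1/2}+\gamma^{-1/2}+\nu .
\]
Moreover, an interval with center in $[-\eta_0,\eta_0]$ and length $s\ge r^\alpha$ contains at most $Cs$ eigenvalues.
\end{Lem}

\begin{proof}
Fix $\Re z$. By \eqref{eq:D} and Weyl's inequality, $\Im m\le C_1$ at heights $\ge\eta_0$, and $\Im m\ge1/C_1$ at height $\eta_0$. We take $C_1\ge4\pi$. Suppose that $\Im m(z)\ge1/C_1$ and that $\Im m\le C_1$ at all heights $\ge\eta$. We prove the estimate at $z$ on this event.

On this event, intervals of length $s\ge\eta$ centered at $\Re z$ contain $O(s)$ eigenvalues. Delete one central index $i$. Since $H-(H'\oplus0)$ has bounded rank, the same counting bound holds for $H'$. Hence $G=(H-z)^{-1}$ and $G'=(H'-z)^{-1}$ satisfy
\[
\Tr|G|+\Tr|G'|\le C\log r,\qquad\|G'\|_2^2\le C/\eta .
\]
Let $\omega=|G'|^{1/2}$. Then $\omega(H'-z)\omega$ is unitary, so Lemma \ref{lem:border} and \eqref{eq:gauss} give
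\[
\hat B^*(H'+\Delta-z)^{-1}\hat B=B^*G'B+O_\prec(\nu^2)=\Tr\Sigma'G'+O_\prec(\nu^2+\eta^{-1/2}).
\]
Bounded rank also gives $\Tr\Sigma'G'=\Tr\Sigma G+O(1/\eta)$. Since $H_{ii}=d_i+O_\prec(\sqrt\gamma)$, Schur's formula yields
\begin{equation}\label{eq:Gii}
\frac1{G_{ii}}=d_i-\zeta+O_\prec\big(\sqrt\gamma+\gamma\nu^2+\gamma\eta^{-1/2}\big),\qquad\zeta=z+\gamma\Tr\Sigma G .
\end{equation}

For noncentral $j$ we have $|d_j-z|\ge cr|x_j-x_*|$. From $(D-z)G=1-(H-D)G$ and \eqref{eq:D}, we get
\[
\sum_{j\text{ noncentral}}\Im G_{jj}=\eta\,\|(1-\Pi_0)G\|_2^2\le\frac{C\eta}{r\nu^2}+C\nu^4\,\Im m(z)\le C\nu^2 .
\]
Together with \eqref{eq:central}, this shows that
\[
\Im\Tr\Sigma G=\eta\Tr G^*\Sigma G=\sigma^2\,\Im m(z)+O_\prec(\nu).
\]
So $\Im\zeta\ge c\gamma$, while $|\zeta|\le C\eta_0$. By \eqref{eq:Gii}, for every central $i$,
\[
\Im G_{ii}=\big(1+O_\prec(\gamma^{-1/2}+\nu^2+\eta^{-1/2})\big)\,\Im\frac1{d_i-\zeta}.
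\]
The central $d_i$ extend over $[-cr\nu^2,cr\nu^2]$ with spacing $1+O(\nu^2)$, apart from at most $\sqrt\gamma$ missing points. Therefore the sum of $\Im(d_i-\zeta)^{-1}$ over them is $\pi+O(\nu^2+\gamma^{-1/2})$. This proves the estimate at $z$.

The estimate implies $\Im m(z)\in[\pi/2,2\pi]$. Lowering $\eta$ by a factor of at most $2$ changes $\Im m$ by a factor of at most $2$, so the supposition then holds down to height $\eta/2$. After $O(\log r)$ steps we reach $r^\alpha$. A union bound on a grid of polynomial size gives uniformity in $z$, since $m$ is $r$-Lipschitz. The counting bound follows from $\Im m\le C$.
\end{proof}

Let $n=\lfloor\nu^{-1/10^6}\rfloor$, so that $n^{100}\le\min(\gamma,\nu^{-1})$. Put $p=n^{10}$ and $d=-\gamma n^{1/4}$. Since $|d|\le\eta_0$, we can choose a set $I$ of $n$ consecutive central indices with $d_i=d+O(n)$. Lemma \ref{lem:local} applies to $H'$ at all scales above $n^{1/4}/2$.

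\step{Restoring the deleted nodes.} Let $\omega=(n+|H'|)^{-1/2}$. Then $\|\omega\|_2^2\le C\log r$, so $\omega B\prec1$ and
\begin{equation}\label{eq:weak}
|d|^{-1/2}\sqrt\gamma\,\|\omega B\|\prec n^{-1/8}.
\end{equation}
Also $(H_{II}-d)/|d|\prec(n+\sqrt{\gamma n})/\gamma\le n^{-40}$. Apply Lemma \ref{lem:compare}(iii) with unperturbed matrix $d1_n\oplus H'$ and $q=n$. With Lemma \ref{lem:border}, it gives
\begin{equation}\label{eq:clean}
H\approx\begin{pmatrix}d1_n&\sqrt\gamma\,B^*\\ \sqrt\gamma\,B&H'\end{pmatrix}.
\end{equation}

Let $\Pi$ be the spectral projection of $H'$ for $[-p,p]$, which has rank $O(p)$. Write $H'=H_1\oplus H_2$ on $\ran\Pi\oplus\ker\Pi$, and put $B_1=\Pi B$ and $B_2=(1-\Pi)B$. We eliminate from \eqref{eq:clean} the block
\[
\mathcal H=\begin{pmatrix}d1_n&\sqrt\gamma\,B_2^*\\ \sqrt\gamma\,B_2&H_2\end{pmatrix}.
\]
By \eqref{eq:weak}, $\mathcal H^{-1}=|D_2|^{-1/2}O(1)|D_2|^{-1/2}$, where $D_2=d1_n\oplus H_2$ satisfies $|D_2|\ge p$. Since $B_1\prec\sqrt p$, we obtain
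\[
\|\mathcal H^{-1}\|\le\frac Cp,\qquad\mathcal H^{-1}\begin{pmatrix}\sqrt\gamma\,B_1^*\\0\end{pmatrix}\prec p^{-1/2}|d|^{-1/2}\sqrt{\gamma p}=n^{-1/8}.
\]
So Lemma \ref{lem:compare}(ii) gives
\[
H\approx H_1+B_1\Theta B_1^*,\qquad\Theta=\big(n^{1/4}+B_2^*H_2^{-1}B_2\big)^{-1}.
\]

\step{The Wishart matrix.} Extend $H_2^{-1}$ by zero on $\ran\Pi$. The counting bound gives $\|H_2^{-1}\|_2^2\le C/p$ and $\Tr|H_2^{-1}|\le C\log r$. By \eqref{eq:gauss},
\[
\Theta=\theta_01_n+O_\prec(n^{-4}),\qquad\theta_0=\big(n^{1/4}+\Tr\Sigma'H_2^{-1}\big)^{-1}\sim n^{-1/4},
\]
and $\theta_0$ is $\cF'$-measurable.

We next use \eqref{eq:D} and \eqref{eq:central} for the model with $I$ deleted. We have $\|(\E H')\Pi\|\le p+C\eta_0\le C\eta_0$, whereas the noncentral entries of $\E H'$ have modulus at least $cr\nu^2$. Hence $\|(1-\Pi_0)\Pi\|\le C\nu^2$, and so
\[
\Pi\Sigma'\Pi=\sigma^2\Pi+O_\prec(\nu).
\]
Given $\cF'$, we have $B_1=(\Pi\Sigma'\Pi)^{1/2}\xi$, where $\xi$ has $n$ standard Gaussian columns in $\ran\Pi$. It follows that
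\[
B_1\Theta B_1^*=\sigma^2\theta_0\,\xi\xi^*+\sigma^2\xi(\Theta-\theta_0)\xi^*+O_\prec(\nu p).
\]
The last term tends to zero. Since $(n+|H_1|)^{-1/2}\xi\prec1$, Lemma \ref{lem:compare}(iii) with $q=n$ removes the middle term. Therefore
\[
H\approx H_1+\theta\,\xi\xi^*,\qquad\theta=\sigma^2\theta_0 .
\]

\step{Conclusion.} For $|v|\le5n$, the eigenvalues of $H_2$ contribute $O(n/p)$ to $\Im\Tr(H'-v)^{-1}$. By Lemma \ref{lem:local}, the number $\theta$ and the eigenvalues of $H_1$ therefore satisfy the hypotheses of Lemma \ref{lem:wishart} on an $\cF'$-measurable event of overwhelming probability. Applying that lemma conditionally on $\cF'$, we find that the eigenvalues of $H$ converge in law to the sine process. This completes the proof of Theorem \ref{thm:main}.\qed

\end{document}
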